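# Near-Optimal Simulation Selection for Independent Alternatives: Bounded Coordination and Linear Parallel Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who simulates $k$ designs before implementing one would like to maximize expected net present value (NPV). The dynamic program for this problem coordinates all designs after every replication. We show that a bounded amount of coordination is almost enough. We assume independent alternatives and exponential discounting, and we allow arbitrary priors and output distributions, subject to integrability.

For every $\epsilon>0$ there is a policy that reviews the alternatives at most $R(\epsilon)$ times. Between reviews, each alternative is simulated by a rule that sees only its own output. The bound $R(\epsilon)$ does not depend on $k$, the priors or the discount rate. The policy earns a fraction $1-\epsilon$ of the optimal NPV when delay is the only cost. With direct costs, it may lose a further $\epsilon$ times the expected discounted costs of the policy with which it is compared. For explicitly given finite Markov chains, it can be computed in polynomial time for each fixed $\epsilon$.

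When replications are conditionally i.i.d., equally long and free of marginal cost, it follows that $P$ parallel processors earn a fraction $1-\epsilon$ of the value of one processor that is $(1-\epsilon)P$ times as fast, after a delay of $O_\epsilon(\log 2P)$ replication times. The order $\log P$ cannot be improved. The dependence on $\epsilon$ is of tower type, so the results are structural rather than practical.

*Key words:* simulation, ranking and selection, stoppable bandits, parallel computing, approximation scheme

---

A simulation study reduces the risk of choosing a poor design, but it costs money and postpones the benefits of a good one. Chick and Gans (2009) formulate this tradeoff as the *simulation selection problem*. For one alternative with normal output, they solve it in a diffusion limit.

For several alternatives, they identify the problem as a stoppable family of bandit processes. They give numerical evidence that the known sufficient condition for an optimal index rule fails, and they turn to bounds and heuristics. They also point out that their sequential formulation rules out parallel simulation, for which they offer a suboptimal adaptation.

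One question underlies both difficulties. How closely must the analysis of one design be coordinated with the analyses of the others? If it must be coordinated after every replication, then good policies are hard to describe and additional processors may sit idle.

This paper shows that, for independent alternatives, the number of times that coordination is needed depends only on the desired accuracy. Section 1 defines the problem, §2 reviews related work, and §3 collects facts about single alternatives.

Section 4 gives the main result, Theorem 1. For any $\epsilon$, a bounded number of reviews suffices to lose at most $\epsilon$ times the sum of the optimal NPV and the comparison policy's expected discounted costs. Each alternative receives one of boundedly many labels, and a dynamic program of bounded size tells the manager which labels to work on. For finite chains this gives an approximation scheme. We do not settle whether an exactly optimal index exists.

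Section 5 turns to parallel simulation with conditionally i.i.d., equally long and costless replications. Theorem 2 shows that the efficiency of $P$ processors, measured against the Bayes-optimal sequential policy, can be made arbitrarily close to one at the price of a delay of order $\log P$. Theorem 3 shows that some problems require such a delay for any fixed positive efficiency. All proofs are in the Appendix.

## 1. Problem Description

### 1.1. Alternatives and Selection Policies

Alternative $i=1,\ldots,k$ is a Markov chain on a standard Borel space with initial state $s_i$. The chains are independent, and each moves only when the manager advances it. We take the state spaces to be disjoint and write $Q$ for the transition kernel.

A state $s$ has a running reward $g(s)\in\mathbb R$, a terminal reward $r(s)\ge0$, and a discount factor $\Delta(s)\in(0,\bar\Delta]$, where $\bar\Delta<1$. At each step the manager does one of three things.

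- She *advances* an alternative in state $s$. She collects $g(s)$, all later cash flows are multiplied by $\Delta(s)$, and the state moves according to $Q$.
- She *implements* an alternative in state $s$, collects $r(s)$, and stops.
- She *quits* and collects nothing.

We assume that each chain $(S_t)$, from each starting state, satisfies
$$\mathrm E\sum_{t\ge0}\bar\Delta^t\big(|g(S_t)|+r(S_t)\big)<\infty. \tag{1}$$

Policies are non-anticipating and may randomize. Let $V(\pi)$ be the expected NPV of policy $\pi$, and let $V^*=\sup_\pi V(\pi)$. Let $C(\pi)$ be its expected discounted direct cost, that is, the expected discounted sum of the negative parts $g^-$.

In the Bayesian setting of Chick and Gans, a state is an output history, $-g$ is the cost of a replication, $\Delta$ reflects its duration, and $r$ is the positive part of the posterior mean NPV. Bounded costs and an integrable NPV imply (1), after a null set of histories is removed.

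The model allows unknown variances, non-normal or autocorrelated output, and unequal run times. The development of a simulation tool for one alternative can be its first step. We do not require $r$ to be a martingale. Correlated priors and common random numbers are excluded.

### 1.2. Policies with Few Reviews

A *local rule* advances one alternative for a number of steps that depends only on that alternative's history and on coins tossed for it. The number may be zero or infinite. The rule ends by implementing the alternative, by passing, or by calling a review.

A *stage* is an ordered list of distinct alternatives, each with a local rule. The rules are executed in order until one implements, one calls a review, or the list is exhausted. At a *review*, the manager looks at everything seen so far and either quits or specifies the next stage. An *$R$-stage policy* uses at most $R$ stages on every sample path.

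A stage is more flexible than the one-stage allocations of Chick and Gans, because an alternative may stop itself early. However, no local rule reacts to the output of another alternative.

### 1.3. Parallel Processors

For §5 we specialize the model. Alternatives have independent priors and integrable mean NPVs $\theta_i$. The replications of an alternative are i.i.d. given its unknown parameters. Each takes one period on one processor and has no marginal cost. The discount rate is $\delta>0$ per period.

With $P$ processors, the manager starts at most $P$ replications in each period, of any alternatives, and sees their output at the end of the period. Let $V_P$ be her optimal expected NPV.

The benchmark is a single processor that is $v$ times as fast. Its optimal value $V^{\rm fast}(v)$ is $V^*$ with $g=0$ and $\Delta=e^{-\delta/v}$. Clearly $V_P\le V^{\rm fast}(P)$. The benchmark has the advantage of seeing each output before choosing the next replication.

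## 2. Literature Review

Three streams of work are related to this paper.

The first concerns the economics of selection. Chick and Frazier (2012) treat the undiscounted problem, solving the comparison with a standard and proposing heuristics for several alternatives. Chick et al. (2026) review the area. Glazebrook (1979) and Whittle (1980) give sufficient conditions for index rules. Hay et al. (2012) and Doval (2018) show how such rules can fail in undiscounted selection problems.

The second concerns approximation algorithms. Suppose that there is no discounting, that one inspection reveals an alternative's value, and that an alternative may be selected uninspected. The problem is then NP-hard (Fu et al. 2023) and has a polynomial-time approximation scheme (Fu et al. 2023, Beyhaghi and Cai 2023). Beyhaghi et al. (2026) extend the scheme to multiple selections.

For general multi-step inspection without discounting, the best guarantee known to us is $1-1/e$ (Chawla et al. 2025). Guha and Munagala (2013) and Guha (2026) give constant factors under a hard budget. Theorem 1 reaches arbitrary accuracy with discounting and with no limit on the number of inspection steps. Its error includes a term proportional to direct costs, however, so it does not contain the guarantees on net value just cited.

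The third stream concerns parallel and batched sampling. Luo et al. (2015) and Ni et al. (2017) design parallel selection procedures with statistical guarantees. Agarwal et al. (2017) and Tao et al. (2019) study the number of rounds needed in frequentist best-arm identification. Esfandiari et al. (2021) obtain a constant-factor guarantee in polylogarithmically many rounds for adaptive submodular objectives. Dughmi et al. (2026) study Pandora's problem in batches. Theorem 2 differs in that it compares with the Bayes-optimal sequential policy for each prior, and its efficiency can be arbitrarily close to one.

Our proofs borrow several ideas.

- The threshold argument in Lemma 1 comes from prophet inequalities (Samuel-Cahn 1984) and appears for bandits in Guha and Munagala (2013).
- The exchange of discounting for termination with a prize is classical; see Dumitriu et al. (2003).
- Grouping items of small effect by rounded signatures, with Poisson approximation, is due to Bhalgat et al. (2011), Li and Yuan (2013) and Fu et al. (2018); see also Segev and Singla (2021).
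- The proof of Theorem 2 combines the list-scheduling argument of Graham (1966) with geometrically growing batches, as used for example by Karbasi et al. (2021).

The new difficulty is that an alternative may be paused and resumed arbitrarily often while its importance moves through arbitrarily many scales. Lemmas 2–4 remove that difficulty.

## 3. Preliminaries

We treat discounting as random termination. After its reward is collected, an advance from $s$ ends the game with probability $1-\Delta(s)$. Expected values are unchanged, and the game ends almost surely. An alternative *halts* the game if it is implemented or if one of its advances ends the game.

For $M\ge0$, let $\psi(s,M)$ be the optimal value of a single alternative in state $s$ when halting incurs a charge $M$. This is the value with a retirement option of size $M$, less $M$. By (1), it is finite and is attained by a stationary rule. It is Borel in $s$, continuous and nonincreasing in $M$, and satisfies
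$$\psi(s,M)=\max\{0,\ r(s)-M,\ g(s)-(1-\Delta(s))M+\Delta(s)Q\psi(\cdot,M)(s)\}. \tag{2}$$
Write $\Psi_A(M)=\sum_{i\in A}\psi(s_i,M)$, and omit $A$ when it contains all alternatives.

To *drop* an alternative is to move it to a dead state, in which it cannot be advanced and pays nothing.

**LEMMA 1.**

*(a) Under any policy and from any stopping time on, the conditional expected reward from an alternative in state $s$, less $M$ times the probability that it halts the game, is at most $\psi(s,M)$. In particular, $V^*\le M+\Psi(M)$.*

*(b) One stage that uses only the alternatives in $A$ can earn at least $\min\{M,\Psi_A(M)\}$.*

*(c) Suppose that alternatives are dropped at times determined by their own histories and coins. Any policy $\pi$ can then be imitated with a loss of at most $\mathrm E_\pi\sum_i\psi(S_i^\dagger,0)$. The sum is over dropped alternatives, and $S_i^\dagger$ is the state at the drop.*

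Parts (a) and (c) also hold, with the same proofs, in the modified problems below.

Let $M^*$ solve $\Psi(M^*)=M^*$. Then $M^*\le V^*\le2M^*$. If $M^*=0$, quitting is optimal. Otherwise we rescale money so that $M^*=1$ and $1\le V^*\le2$.

## 4. A Bounded Number of Reviews

**THEOREM 1.** *For every $\epsilon\in(0,1)$ there is an integer $R(\epsilon)$ with the following property. Every problem of §1.1 has an $R(\epsilon)$-stage policy $\hat\pi$ and a number $\hat v$ such that*
$$V(\hat\pi)\ \ge\ \hat v\ \ge\ V(\pi)-\epsilon\,[V^*+C(\pi)]\qquad\text{for every policy }\pi. \tag{3}$$
*In particular, if there are no direct costs, then $V(\hat\pi)\ge(1-\epsilon)V^*$.*

*If the chains are finite and are given explicitly with rational data, then $\hat\pi$ and $\hat v$ can be computed deterministically. The running time is a function of $\epsilon$ times a fixed polynomial in the input length.*

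Without direct costs, (3) gives $\hat v\le V^*\le\hat v/(1-\epsilon)$. A manager can compare these bounds with the cost of building a common simulation platform.

The proof passes through four simpler problems. Throughout, $\alpha$ is the reciprocal of an integer that is at least 15.

### 4.1. Bounding the Total Weight of the Alternatives

There may be arbitrarily many serious contenders, and each may absorb arbitrarily much effort. We deal with the first difficulty by setting aside a few contenders as a fallback. We deal with the second by giving each remaining alternative a limited number of credits.

Let $h(s)$ be the probability that an advance ends the game. Let $\tilde Q$ be the sub-probability kernel of the next state on the event that it does not. A problem is *weighted* if there is a function $W\ge0$ on its states such that
$$|g|+h+\tilde QW\le W,\qquad \psi(\cdot,0)\le W/2,\qquad \sum_iW(s_i)\le K_1, \tag{4}$$
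where $K_1=3\cdot2^{16/\alpha}/\alpha$. We also require each advance to end the game or drop the alternative with probability at least $1-\bar\Delta$.

**LEMMA 2.** *There are a number $\tau\in[0,1]$ and at most $16/\alpha^2$ weighted problems with the following properties. For every policy $\pi$ of the original problem, one of them has optimal value at least $V(\pi)-\tau-3\alpha-\alpha C(\pi)$. An $R$-stage policy of value $v$ for any of them yields an $(R+1)$-stage policy of value at least $\tau+v$ for the original problem.*

### 4.2. Advancing in Blocks

We next remove discounting and merge steps into blocks. The end of a block is placed so that completing it is cheap relative to the alternative's weight. The manager can therefore afford to complete the current block of every alternative.

A problem is *regular* with constants $K,\bar W\ge1$ if it is undiscounted, an advance from $x$ costs $c(x)\ge0$, implementation pays $m(x)\ge0$, and some weight $W$ satisfies
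$$m\le W\le\bar W,\qquad c+QW\le W,\qquad \sum_i\mathrm E\sum_{j\ge0}W(X_{ij})\le K. \tag{5}$$
Here $X_{i0},X_{i1},\ldots$ is the path of alternative $i$ when it is advanced until it dies. States of weight zero are dead.

**LEMMA 3.** *Every weighted problem has an associated regular problem, with constants depending only on $\alpha$, whose optimal value is lower by at most $3\alpha$. An $R$-stage policy of value $v$ for the regular problem yields one of value at least $v-\alpha$ for the weighted problem.*

### 4.3. Labels

The last inequality in (5) lets us discard a whole range of weights at little cost. What remains is a few large alternatives and a population of much smaller ones.

Set $D=\lceil K/\alpha\rceil$, and let $0<q<p\le1$. In a *labeled* problem, each live state has a label, which is either large or small. Each label has a depth in $\{0,\ldots,D-1\}$. Initial states have depth zero, and an advance either raises the depth by one or drops the alternative. The last inequality in (5) holds, and so do the following conditions.

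**(i)** A state with large label $y$ has weight above $p$, and implementing it pays $m_y\in[0,\bar W]$. Advancing it costs $c_y\ge0$ and leads to large label $y'$ with probability $F_{yy'}$. Otherwise the alternative is dropped.

**(ii)** A state with small label $a$ has a weight $w\le q$ and pays nothing if implemented. Advancing it costs $c_aw$, where $0\le c_a\le2$. The next state $X'$ satisfies
$$\Pr(X'\text{ has large label }y)=wF_{ay},\qquad \mathrm E[W(X');\,X'\text{ has small label }b]=wF_{ab}.$$
Moreover, $\sum_yF_{ay}\le1/p$ and $\sum_bF_{ab}\le1$.

**LEMMA 4.** *Let $f$ be any function with $0<f(p)\le\alpha p/(2K)$. Set $p_0=1$ and $p_{j+1}=f(p_j)$. Every regular problem has an associated labeled problem, with $(p,q)=(p_j,p_{j+1})$ for some $j<D$, whose optimal value is lower by at most $6\alpha$. Its policies can be executed in the regular problem with no loss and the same number of stages. The number of labels is at most a number $H$ that depends only on $\alpha$ and $p$.*

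It is essential that $H$ does not depend on $q$.

### 4.4. An Aggregate Problem

Small alternatives with the same label may have different weights and dynamics, but in bulk they behave alike. Let $z_a$ be the total initial weight with small label $a$. Fix a lot size $\eta\le p$ with $2\eta H\le K$.

The state of the *aggregate problem* consists of a multiset of large labels and a count $n_a$ for each small label. Initially the multiset contains the labels of the large alternatives, and all counts are zero. The manager may quit, or she may advance or implement a large alternative as in (i).

She may also buy a *lot* of label $a$. This costs $\eta c_a$ and raises $n_a$ by one. It creates one large alternative with label $y$ with probability $\eta F_{ay}$, and none with the remaining probability. The purchase is allowed if, afterwards,
$$\eta n_a\le z_a+\sum_b\eta n_bF_{ba}+2\eta. \tag{6}$$

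Summing (6) over the labels of each depth and using induction shows that at most $(K+2\eta H)/\eta\le2K/\eta$ lots are bought at each depth. At most $B=2KD/\eta$ lots are therefore bought in all. There are at most $K/p$ large alternatives initially, so every policy takes at most $B+D(B+K/p)+1$ actions. Thus the aggregate problem is a finite dynamic program whose size does not depend on $k$. Let $V_{\rm agg}$ be its optimal value.

**LEMMA 5.** *One can choose $\eta$ and $q=f(p)\le\alpha p/(2K)$, depending only on $\alpha$ and $p$, so that the following holds. The labeled problem has optimal value at most $V_{\rm agg}+\alpha$. It also has a policy of value at least $V_{\rm agg}-\alpha$ that uses one stage for each action of an optimal aggregate policy.*

## 5. Parallel Simulation

Within a stage, the local rules can run side by side. Each rule is still sequential, but it can be served in batches that grow geometrically.

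**THEOREM 2.** *In the setting of §1.3, for all $\epsilon\in(0,1)$, $k$, $P$, $\delta$ and all independent priors,*
$$V_P\ \ge\ (1-\epsilon)\,e^{-\delta\Lambda}\,V^{\rm fast}\big((1-\epsilon)P\big),\qquad \Lambda=R(\epsilon)\left[2+\frac{\log(P/\epsilon)}{\log(1+\epsilon)}\right]. \tag{7}$$

Suppose that $\delta\log(2P)\to0$ along a sequence of problems. Letting $\epsilon$ decrease slowly in (7) shows that $P$ processors earn a fraction $1-o(1)$ of the value of one processor that is $(1-o(1))P$ times as fast. This holds however $k$ and the priors vary.

The logarithmic delay is needed when designs may have rare defects.

**Example 1.** There are $k=P$ independent alternatives. Each is *sound* with probability $1/(P+2)$, in which case all of its replications return 1. Otherwise it has a defect rate $\chi$ that is uniform on $(0,1)$. Each replication then returns $1-2/\chi$ with probability $\chi$, and 1 otherwise. The mean NPV is 1 for a sound design and $-1$ for a defective one.

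**THEOREM 3.** *For every $\rho\in(0,1]$ there is an $A>0$ such that, for all sufficiently large $P$, Example 1 with $\delta=A/\log(P+1)$ satisfies*
$$V_P\le\tfrac14V^{\rm fast}(\rho P).$$
*Hence a guarantee $V_P\ge\frac12e^{-\delta\Lambda}V^{\rm fast}(\rho P)$ that holds for all problems, with $\Lambda$ depending only on $\rho$ and $P$, requires $\Lambda\ge A^{-1}(\log2)\log(P+1)$.*

## 6. Discussion and Conclusions

For independent alternatives, nearly all of the value of sequential selection can be obtained with local stopping rules and a bounded number of reviews. Finitely many labels take the place of an allocation index. In the setting of §1.3, the same structure shows that the part of the analysis that cannot be parallelized has worst-case length of order $\log P$, whatever the number of alternatives.

The results have several limitations. Our bound on $R(\epsilon)$ is of tower type, and we do not know whether a polynomial bound holds. The error in (3) is not a fraction of the net value when direct costs nearly cancel benefits. Nor is it a fraction of the regret relative to perfect information, which may be much smaller than $V^*$. The computational claim requires explicit finite chains, so for continuous priors the theorems assert only existence. Hard deadlines, common random numbers, and parallel replications with unequal durations or marginal costs are not covered.

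## Appendix: Mathematical Proofs

To run an alternative *virtually* means to generate its transitions and termination events with private random numbers, without advancing it or receiving its rewards.

### Proof of Lemma 1

(a) Given its current state, the future of a chain is independent of the other chains and of the policy's coins. The policy therefore acts on it as a randomized single-alternative rule, which quits when the game ends for another reason. Randomization cannot improve on $\psi$. Summing over alternatives gives the last claim, because at most one of them halts the game.

(b) List the alternatives in $A$, and give each its optimal rule for charge $M$, with passing in place of quitting. Let $\omega$ be the probability that the stage halts the game. Each alternative is reached with probability at least $1-\omega$, and $\psi\ge0$. The expected reward is thus at least $(1-\omega)\Psi_A(M)+\omega M$.

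(c) Follow $\pi$, run each dropped alternative virtually from its state at the drop, and quit if a virtual alternative halts the game. If the state at the drop is not recorded, draw it from its conditional law. Only the rewards of alternatives after their drops are lost. Part (a) with $M=0$ bounds their expectation. □

### Proof of Lemma 2

*Step 1: a fallback.* Let $\tau=\min\{M\ge0:\Psi(M)\le3/\alpha\}$. Since $\Psi(1)=1$, we have $\tau\le1$. If $\tau=0$, take the fallback set $A$ to be empty.

Otherwise $\Psi(\tau)=3/\alpha$, and each term of this sum is at most $V^*\le2$. Greedily form groups whose sums lie in $[1,3)$. At least $1/\alpha$ groups result. By merging, we obtain a partition of all alternatives into exactly $1/\alpha$ groups, each with $\Psi_A(\tau)\ge1$. Each group is a candidate for $A$. For any $\pi$, the contributions of the groups sum to $V(\pi)\le2$, so some group contributes at most $2\alpha$.

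Remove $A$, and let quitting pay $\tau$. By Lemma 1(b), one further stage on $A$ delivers at least this payment. After $\tau$ is subtracted from the total payoff, this is a problem in which quitting pays zero and
$$g_1=g-(1-\Delta)\tau,\qquad r_1=(r-\tau)^+.$$
Implementing at $r_1=0$ is understood as quitting. The single-alternative value is $u=\psi(\cdot,\tau)$, and $\sum_iu(s_i)\le3/\alpha$.

Follow $\pi$ with $A$ run virtually, and quit if a virtual alternative halts the game. For the group chosen above, this gives a policy $\pi_1$ with value at least $V(\pi)-2\alpha-\tau$.

Set $\sigma=|g_1|+1-\Delta$. Under $\pi$ we have $\mathrm E\sum(1-\Delta)\le1$ and $\mathrm E\sum|g|\le V(\pi)+2C(\pi)$, where sums run over advances. Hence
$$\mathrm E_{\pi_1}\sum\sigma\le4+2C(\pi). \tag{8}$$

*Step 2: credits.* Drop any alternative that has $u=0$, which by Lemma 1(c) loses nothing. Give every alternative the same number $\ell\in\{1,\ldots,16/\alpha\}$ of credits.

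When the manager chooses to advance an alternative in state $s$, toss a coin with heads probability $4\sigma/(4\sigma+u)$ until tails appears. Each head costs one credit. If no credits remain, drop the alternative without executing the step. Otherwise execute it. The number $\nu$ of heads satisfies
$$\mathrm E\,\nu=4\sigma/u,\qquad \mathrm E\,2^{-\nu}=u/(u+2\sigma).$$

Give state $s$ with $l\ge1$ remaining credits the weight $W=2^lu(s)$. By (2), $\Delta Qu\le u+\sigma$. In the new problem, whose running reward is $g_1\Pr(\nu<l)$, we therefore have
$$|g|+h+\tilde QW\le\mathrm E[2^{l-\nu};\nu<l]\,(\sigma+\Delta Qu)\le2^l\frac{u}{u+2\sigma}(u+2\sigma)=W.$$
Its single-alternative value is at most $u\le W/2$, and its total initial weight is at most $K_1$. Each advance either drops the alternative or executes a step, so the termination requirement also holds.

By Lemma 1(c), imitating $\pi_1$ loses at most the expected sum, over alternatives, of $u$ at the $\ell$-th head. Averaged over $\ell$, this is at most
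$$\frac{\alpha}{16}\,\mathrm E_{\pi_1}\sum u\nu\le\frac{\alpha}{4}\,\mathrm E_{\pi_1}\sum\sigma\le\alpha(1+C(\pi)),$$
by (8). Some $\ell$ does as well as the average. There are at most $16/\alpha^2$ pairs $(A,\ell)$. Credits are part of an alternative's own history, so only the fallback adds a stage. □

### Proof of Lemma 3

Let $W_i$ be the current weight of alternative $i$, set to zero once the game has ended. Let $Z=\sum_{i\ne j}W_iW_j$. Only one alternative moves at a time. By (4), an advance of $i$ lowers the conditional expectation of $\sum_jW_j$ by at least $|g|$, and that of $Z$ by at least $|g|\sum_{j\ne i}W_j$. For any policy and stopping time $T$, it follows that
$$\mathrm EZ_T\le K_1^2,\qquad \mathrm E\sum_t|g_t|\le K_1,\qquad \mathrm E\sum_t|g_t|\sum_{j\ne i(t)}W_j\le K_1^2, \tag{9}$$
where $i(t)$ is the alternative advanced at step $t$.

*Step 1: very large weights.* Let $L=K_1^2/\alpha$, and call a state *heavy* if $W\ge L$. No initial state is heavy. When an alternative $i$ first becomes heavy, commit to it by following its optimal single-alternative rule to the end of the game. By Lemma 1(a), this loses at most $\sum_{j\ne i}W_j\le Z/L$. The expected loss is at most $\alpha$.

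We regard this commitment as part of the preceding advance. That advance now has reward
$$g'=g+\tilde Q\big(\psi(\cdot,0)\mathbf 1_{\rm heavy}\big).$$
It moves among non-heavy states according to the restriction $Q'$ of $\tilde Q$, and it ends the game with the remaining probability $h'$. Heavy states satisfy $\psi(\cdot,0)+1\le W$. Therefore
$$|g'|+h'+Q'W\le W<L, \tag{10}$$
and (9) holds for this problem too. From any joint state, the value of any policy is bounded in absolute value by the current total weight.

*Step 2: removing discounting.* Let $\bar m=(LK_1+K_1^2)/\alpha$ and $\xi=(g')^+/\bar m<1$. Let each advance also end the game with an independent probability $\xi$, after its reward is paid. By (9), this changes the value of any policy by at most
$$\mathrm E\sum_t\xi_t\sum_jW_j\le\frac1{\bar m}\,\mathrm E\sum_t|g'_t|\Big(L+\sum_{j\ne i(t)}W_j\Big)\le\alpha. \tag{11}$$

Now define an undiscounted problem with kernel $\hat Q$. An advance moves according to $(1-\xi)Q'$ and otherwise leads to a new state $\top$, whose terminal reward is $\bar m$. The probability of reaching $\top$ is $\kappa=\xi+h'(1-\xi)$. The advance costs $c=\bar m\kappa-g'$, which is nonnegative because $\kappa\ge\xi$. Advancing from $\top$ drops the alternative at no cost.

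No terminal reward exceeds $\bar m$, so any policy is weakly improved by implementing as soon as $\top$ is reached. Such a policy earns $-c+\bar m\kappa=g'$ per advance. It therefore has the same value as the corresponding policy in the problem with extra termination.

Let $m$ be the single-alternative value in the undiscounted problem, and let implementation pay $m$. This does not lower the optimal value. It is carried out by a local rule, which may end by calling a review and quitting.

Call states other than $\top$ and the dead state *ordinary*. On ordinary states set $d=m+c-\hat Qm\ge0$ and $U=3\bar mW$. Set $U(\top)=\bar m$. With $b=|g'|+h'$, we have $\kappa\le b$ and $c\le\bar mb$. By (10),
$$\hat QU\le3\bar m(W-b)+\bar mb\le U-2c.$$
Since $U$ also dominates the original terminal rewards, $m\le U$. The weight $\hat W=U+m$ therefore satisfies, on ordinary states,
$$c+d+\hat Q\hat W\le\hat W. \tag{12}$$
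Moreover, $m\le\hat W\le\bar W:=6\bar mL$, and the total initial weight is at most $K_2:=6\bar mK_1$.

*Step 3: blocks.* Set $\gamma=\alpha/K_2$ and $\sigma=c+d$. A *block* begins with one compulsory advance. On each arrival at an ordinary state, it ends with probability
$$\beta=\sigma/(\sigma+\gamma\hat W).$$
It also ends on arrival at $\top$ or the dead state. Blocks are almost surely finite, because each advance reaches one of these two states with probability at least $1-\bar\Delta$.

Let $G(x)$ be the expected sum of $\sigma$ over the remaining steps of a block, on arrival at $x$ and before the coin is tossed. It is the least nonnegative solution of $G=(1-\beta)(\sigma+\hat QG)$ on ordinary states, with $G=0$ elsewhere. By (12),
$$(1-\beta)(\sigma+\gamma\hat Q\hat W)\le\gamma\hat W,$$
so $G\le\gamma\hat W$.

Given any policy, imitate it as follows. Whenever it requests a step that has not yet been performed, run a whole block. Show the policy only the steps that it requests, and none of the block coins. Implement the alternative that it implements.

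Condition on the policy's final history, and let $x_i$ be the last state that it saw for an advanced alternative $i$. The additional steps performed on $i$ have the law of the remainder of a block from $x_i$. If $i$ is not implemented, they lose $\mathrm E\sum c$. If it is implemented, the terminal reward also falls by $\mathrm E\sum(d-c)$, for a total loss of $\mathrm E\sum d$. In either case the loss is at most $G(x_i)$. The total expected loss is therefore at most $\gamma\,\mathrm E\sum_i\hat W(x_i)\le\gamma K_2=\alpha$.

The regular problem has blocks as its advances, expected block costs as its costs, and weight $\hat W$. Optional stopping in (12) gives the second inequality of (5).

For the third inequality, run one alternative from $x_0$ to the end. The expected sum of weights at ordinary block ends is
$$\mathrm E\sum_{t\ge1}\beta\hat W\le\gamma^{-1}\mathrm E\sum_{t\ge1}\sigma\le\hat W(x_0)/\gamma.$$
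The initial state and $\top$ each contribute at most $\hat W(x_0)$. Thus (5) holds with $K=(2+1/\gamma)K_2$.

Each of the three steps lowers the optimal value by at most $\alpha$. Conversely, take a staged policy for the regular problem, and improve it to implement at $\top$ at once. Execute its prescriptions for histories without $\top$ in the weighted problem, committing to an alternative if it becomes heavy. Blocks, commitments and final implementations are local rules, so no stage is added. Only (11) can reduce the value. □

### Proof of Lemma 4

Add the number of advances made to the state, and call it the depth. By (5), $\psi(\cdot,0)\le W$. By Lemma 1(c), it suffices to bound the expected weight dropped when all alternatives are run to the end.

*Step 1: pruning.* We make four changes.

1. The sequence $\sum_i\mathrm EW(X_{ij})$ is nonincreasing in $j$ and sums to at most $K$. Dropping alternatives on reaching depth $D$ therefore loses at most $K/D\le\alpha$.
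2. The $D$ intervals $(p_{j+1},p_j]$, $j<D$, are disjoint. For one of them, say $(q,p]$, the expected total weight of visits to states with weight in that interval is at most $\alpha$. Drop alternatives at such states, including initial states. Call the remaining live states large if $W>p$ and small if $W\le q$.
3. Drop an alternative that moves from a large state to a small one. The expected number of alternatives that are ever large is at most $K/p$, so the loss is at most $qK/p\le\alpha/2$.
4. Set the terminal rewards of small states to zero. This loses at most $q\le\alpha/2$.

*Step 2: rounding.* Let $\zeta=\alpha/K$. We define labels backward from depth $D-1$. Suppose that there are at most $H'\ge1$ possible labels at the next depth. For a state $x$, let $X'$ be its successor after the pruning, and define its *flows* as follows.

- If $x$ is large, its flows are $\Pr(X'\text{ has label }y)$ for large $y$.
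- If $x$ is small, its flows are $\Pr(X'\text{ has label }y)/W(x)$ for large $y$, and $\mathrm E[W(X');X'\text{ has label }b]/W(x)$ for small $b$.

Since $QW\le W$, a small state's flows to large labels sum to at most $1/p$, and its flows to small labels sum to at most 1.

Round each flow down to a multiple of $\zeta p/(\bar WH')$. Make the rounded value exact by dropping the alternative, on arrival at the label concerned, with probability one minus the ratio of the rounded flow to the original flow. Zero flows need no adjustment. The expected weight dropped per advance is at most $\zeta p$ for large $x$ and at most $\zeta pW(x)$ for small $x$. Both bounds are at most $\zeta W(x)$, so the total loss is at most $\zeta K=\alpha$.

For small states, round $c/W\le1$ up to a multiple of $\zeta$. For large states, round $c$ up to a multiple of $\zeta p$, and round $m$ down to a multiple of $\alpha$. The rounding of costs loses at most $\zeta K=\alpha$, and that of terminal rewards loses at most $\alpha$.

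The label of $x$ records its depth, whether it is large, and these rounded numbers. Their ranges and grids depend only on $\alpha$, $p$ and $H'$. Backward induction therefore bounds the number of labels by a function of $\alpha$ and $p$. Conditions (i) and (ii) hold by construction, and the total loss is at most $6\alpha$.

The changes only drop alternatives, raise costs and lower rewards. Policies can therefore be executed in the regular problem without loss and without further stages. □

### Proof of Lemma 5

Assume that $q\le\eta$. For any policy in the labeled problem, let $U_a$ be the total weight advanced so far from small label $a$. Let $Y_a$ be the total weight that has received label $a$ so far, including $z_a$. Then $U_a\le Y_a$. By (ii),
$$N_a=Y_a-z_a-\sum_bU_bF_{ba}$$
is a martingale. Small states have weight at most $q$, so the last inequality in (5) gives $\sum_a\mathrm EN_a^2\le qK$. By Doob's inequality,
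$$\Pr\big(|N_a|>\eta\text{ for some }a\text{ at some time}\big)\le qK/\eta^2. \tag{13}$$

*Step 1: the aggregate problem can imitate any policy.* Let $\lambda=\sum_y\lambda_y\le1$. Consider the law that produces one point of mark $y$ with probability $\lambda_y$, and no point otherwise. Its total variation distance from independent Poisson counts with means $\lambda_y$ is $\lambda(1-e^{-\lambda})\le\lambda^2$. Either outcome can thus be generated from the other, with its exact law, so that the two disagree with probability at most $\lambda^2$.

Fix a policy $\pi$ for the labeled problem. The aggregate manager runs it on a virtual copy of that problem.

For each small label $a$, she builds a marked Poisson process on $(0,\infty)$ with rate $F_{ay}$ for mark $y$. She generates its restriction to $((n-1)\eta,n\eta]$ from the outcome of the $n$-th lot of label $a$, using the coupling above and uniform locations. Unless the coupling disagrees, each point corresponds to a large alternative that she owns.

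When $\pi$ advances a small alternative of label $a$ and weight $w$, she buys lots until the interval $(U_a,U_a+w]$ is covered. From the points in that interval she generates, by the same coupling, whether the virtual alternative becomes large and with which label. She draws its full next state from the appropriate conditional law. If it becomes large, she matches it with the alternative that corresponds to the point. The initially large alternatives are matched from the start.

When $\pi$ advances a large alternative, she advances its match and draws the virtual state conditional on the resulting label or drop. This is exact by (i). When $\pi$ implements a large alternative, she implements its match. If $\pi$ stops in any other way, she quits.

She declares failure and quits if a coupling disagrees or if some $|N_a|$ exceeds $\eta$. For the analysis, continue the virtual process after a failure, using the points already generated and private randomness thereafter. Successive advances use disjoint intervals, and $\pi$ sees no unused points. The virtual process therefore has exactly its law under $\pi$.

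Before failure, the purchases are allowed. Indeed, $U_b\le\eta n_b$ for every $b$, so
$$U_a+w\le Y_a\le z_a+\sum_b\eta n_bF_{ba}+\eta.$$
Rounding the left side up to a multiple of $\eta$ gives (6).

Her costs exceed the virtual costs by at most $\eta\sum_ac_a\le2\eta H$. A failure loses at most $\bar W$ of terminal reward. The probability of failure is at most
$$qK/\eta^2+B(\eta/p)^2+qK/p^2.$$
The three terms account for (13), for the lots, and for the virtual advances; the last uses $\mathrm E\sum w^2\le qK$. The optimal labeled value therefore exceeds $V_{\rm agg}$ by at most
$$2\eta H+\bar W\big(2qK/\eta^2+2KD\eta/p^2\big). \tag{14}$$

*Step 2: the labeled problem can imitate the aggregate problem.* Follow an optimal aggregate policy. An action on a large alternative is carried out directly, as one stage.

To carry out a lot of label $a$, take the alternatives that currently have that label in a fixed order. Stop before their total weight $\omega$ would exceed $\eta$. Either $\omega>\eta-q$, or every alternative with that label has been taken, in which case we call the lot *exhaustive*. Advance each chosen alternative once. This is one stage, and it costs at most $\eta c_a$.

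If exactly one of these alternatives becomes large, report its label to the aggregate policy. Otherwise report that none was created, and ignore any that were. By independence, label $y$ is reported with probability between $\omega F_{ay}(1-\eta/p)$ and $\omega F_{ay}$. The total variation distance from the aggregate transition is thus at most
$$(\eta-\omega)/p+(\eta/p)^2.$$

The aggregate value function lies in $[0,\bar W]$. Let $e_a=\eta n_a-U_a$ be the cumulative shortfall, which is nondecreasing in time. Telescoping the aggregate Bellman equation shows that our policy earns at least
$$V_{\rm agg}-\bar W\Big(p^{-1}\,\mathrm E\sum_ae_a+B\eta^2/p^2\Big), \tag{15}$$
where the shortfalls are evaluated at the end.

Suppose that the event in (13) does not occur. Just after an exhaustive lot of label $a$,
$$U_a=Y_a\ge z_a+\sum_bU_bF_{ba}-\eta.$$
With (6), this gives $e_a\le3\eta+\sum_be_bF_{ba}$ at that time. Every non-exhaustive lot adds at most $q$ to $e_a$. At the end, whether or not any lot was exhaustive,
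$$e_a\le3\eta+qn_a+\sum_be_bF_{ba}.$$

Sum this inequality over the labels of one depth. Flows lead only to the next depth and satisfy $\sum_aF_{ba}\le1$. By induction, the shortfall at each depth is at most $3\eta H+qB$.

If the event in (13) does occur, the total shortfall is still at most $\eta B=2KD$. The loss in (15) is therefore at most
$$\bar W\left[\frac{D(3\eta H+2KDq/\eta)}p+\frac{2K^2Dq}{p\eta^2}+\frac{2KD\eta}{p^2}\right]. \tag{16}$$

The numbers $K,\bar W,D,H$ depend only on $\alpha$ and $p$. Choose a rational $\eta$ so that the terms without $q$ in each of (14) and (16) sum to at most $\alpha/2$. Then choose a rational $q=f(p)\le\min\{\eta,\alpha p/(2K)\}$ so that the remaining terms in each also sum to at most $\alpha/2$. □

### Proof of Theorem 1

Take $\alpha=1/\lceil15/\epsilon\rceil$. Apply Lemmas 3–5 to each weighted problem of Lemma 2, using in Lemma 4 the function $f$ from Lemma 5. This is not circular, because $H$ is determined by $\alpha$ and $p$ before $q$ is chosen.

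Keep the problem with the largest $V_{\rm agg}$, and set $\hat v=\tau+V_{\rm agg}-2\alpha$. The conversions in the lemmas give a policy $\hat\pi$ with $V(\hat\pi)\ge\hat v$. It has at most $B+D(B+K/p)+2$ stages. Since $p$ belongs to a finite set determined by $\alpha$, this number is bounded by a function $R(\epsilon)$.

For every $\pi$, the bounds on optimal values give
$$V(\pi)\le\tau+V_{\rm agg}+(3+3+6+1)\alpha+\alpha C(\pi)=\hat v+15\alpha+\alpha C(\pi).$$
Since $V^*\ge1$, this proves (3).

For finite chains, all single-alternative values are solutions of linear programs. So are $M^*$ and $\tau$, because the inequalities corresponding to (2) are jointly linear in the values and in $M$. Block costs and block transition probabilities solve linear systems.

Credits and depths enlarge the state spaces by a factor that depends only on $\epsilon$. The interval $(q,p]$ and the labels are computed in $D$ passes over the block transition matrix. All flows are computed from that same matrix and the same weights, so bit lengths do not compound from one depth to the next. Finally, the aggregate problem has a number of states bounded in terms of $\epsilon$ and is solved by backward induction. □

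### Proof of Theorem 2

Let $v=(1-\epsilon)P$. Theorem 1 gives an $R(\epsilon)$-stage policy for the fast processor with value at least $(1-\epsilon)V^{\rm fast}(v)$.

Give each pair of an alternative and a stage its own stream of outputs, i.i.d. given that alternative's parameters. This does not change the law of the policy. In a stage, the $j$-th local rule needs a number $t_j$ of outputs that is determined by its own history, stream and coins.

Execute the stage on $P$ processors as follows. In each period, go down the list of unfinished rules. A rule that has received $t$ outputs in this stage requests $1+\lfloor\epsilon t\rfloor$ processors, and it receives as many of these as remain. Outputs are fed to it in order, and any surplus is discarded. A rule thus receives at most $(1+\epsilon)t_j$ outputs.

Let $J$ be the initial segment of the list that the sequential policy would execute. End the stage when all rules in $J$ have finished, which the manager can recognize. Discard the work on later rules. Because of the priority order, the duration depends only on $(t_j)_{j\in J}$. Suppose that these numbers are finite.

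There are at most $(1+\epsilon)\sum_{j\in J}t_j/P$ periods in which all $P$ processors work on $J$. In every other period, each unfinished rule in $J$ receives its full request, and that request is smaller than $P$.

Consider a rule in $J$ that finishes last. At the start of each such period its count satisfies $t<P/\epsilon$. During the period, the count rises to at least $\max\{t+1,(1+\epsilon)t\}$. There are therefore at most $2+\log(P/\epsilon)/\log(1+\epsilon)$ such periods.

Note that $(1+\epsilon)/P\le1/v$. Summing over stages, if the sequential policy implements after $T$ replications, then the parallel policy implements the same alternative by time $T/v+\Lambda$. This time is a function of the sequential policy's own history. Given that history, the conditional mean NPV of the implemented alternative is its terminal reward $r\ge0$. Paths without implementation earn zero under both policies. Taking expectations proves (7). □

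### Proof of Theorem 3

Write $\lambda=\log(P+1)$, so that $\delta=A/\lambda$. Call an output equal to 1 *clean*. A defective alternative gives $n$ clean outputs in a row with probability $1/(n+1)$. The posterior mean after $n$ clean outputs is therefore $(n-P)/(n+P+2)$. After any other output it is $-1$.

*Step 1: parallel processors.* We may assume that only alternatives with more than $P$ outputs, all clean, are implemented. For an integer $n\ge1$, let $\mathcal E_n$ be the event that some sound alternative has received more than $P$ replications by the end of period $n$.

Fix alternative $i$, and let $T_j$ be its number of replications through period $j$, with $T_0=0$. Let $\Pr_i$ and $\mathrm E_i$ be conditional on its being sound. The increment $T_j-T_{j-1}$ is determined by the history through period $j-1$. On histories in which all of its outputs are clean, the likelihood ratio of defective to sound is $1/(T_{j-1}+1)$. Hence
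$$\mathrm ET_n\ge\frac{P+1}{P+2}\,\mathrm E_i\sum_{j=1}^n\left(\frac{T_j+1}{T_{j-1}+1}-1\right)\ge\frac{P+1}{P+2}\,n\,(e^{\lambda/n}-1)\Pr\nolimits_i(T_n>P),$$
by the inequality of arithmetic and geometric means.

Sum over $i$. The left sides total at most $nP$, and $\Pr(\mathcal E_n)\le\sum_i\Pr_i(T_n>P)/(P+2)$. It follows that
$$\Pr(\mathcal E_n)\le\min\{1,(e^{\lambda/n}-1)^{-1}\}\le2e^{-\lambda/n}.$$

Only a sound alternative has positive NPV, and that NPV is 1. Therefore
$$V_P\le\int_0^\infty\delta e^{-\delta t}\,2e^{-\lambda/t}\,dt=2\int_0^\infty Ae^{-Ax-1/x}\,dx\le4e^{-\sqrt{2A}},$$
where the last step uses $Ax/2+1/x\ge\sqrt{2A}$.

*Step 2: the fast processor.* Test the alternatives one at a time. Abandon an alternative at its first unclean output, and implement it after $3P+2$ clean ones, when its posterior mean is $1/2$.

A test passes with probability $\omega=4/(3(P+2))$. Its length $T$ satisfies $\mathrm ET\le4+\log(3P+2)\le2\lambda$ for large $P$. Set $\Delta=e^{-\delta/(\rho P)}$ and $b=2+2A/\rho$. Then
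$$\mathrm E[\Delta^T;\text{ the test fails}]\ge1-\omega-\frac{\delta\,\mathrm ET}{\rho P}\ge1-\frac bP.$$
By independence, for large $P$,
$$V^{\rm fast}(\rho P)\ge\frac\omega2\,\Delta^{3P+2}\sum_{j=0}^{P-1}\Big(1-\frac bP\Big)^j.$$
As $P\to\infty$, we have $\delta\to0$, and the right side tends to $\frac23(1-e^{-b})/b$. This exceeds $1/(2b)$ because $b\ge2$.

Choose $A$ so large that $4e^{-\sqrt{2A}}\le1/(8b)$. Then $V_P\le\frac14V^{\rm fast}(\rho P)$ for all large $P$. The stated guarantee would force $e^{-\delta\Lambda}\le1/2$, which proves the last claim. □
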